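# Bounded error and minimax rates for a non-parametric change-point within a linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

A homoscedastic linear model holds up to an unknown time, after which an unknown perturbation is added to the observations. For sub-exponential errors, Bardet and Maksaei (2026) locate this time up to a power of $\log N$, where $N$ is the sample size. We construct an estimator whose error is $\mathcal O_{\mathbb P}(1)$, which is the parametric rate. The errors only need a finite variance, the perturbation only needs an energy that grows at least linearly, and the change may occur almost anywhere in the sample. A mild condition is placed on the design, and we show that some such condition is unavoidable. A second estimator covers dependent errors and general designs. It attains the minimax error probability up to constants, and this yields the optimal rate for weak changes.

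*Keywords:* Change detection; Linear model; Non-parametric estimator; Minimax rate; Heavy tails

## 1 Introduction

Suppose that real responses $Y_1,\dots,Y_N$ are recorded together with regressors $Z_1,\dots,Z_N\in\mathbb R^p$. Until an unknown time $n$ they obey the linear model $Y_i=Z_i'\theta+\varepsilon_i$. At time $n+k$ a term $\delta_k$ is added. It may be random or deterministic, and it has no prescribed form, sign or regularity. The problem is to estimate $n$, and then $\theta$.

When the second regime is another linear model, least squares locates the break with an error $\mathcal O_{\mathbb P}(1)$; see Bai and Perron (1998). For a shift of size $d$ in a Gaussian mean with noise variance $\sigma^2$, the optimal error has order $(\sigma/d)^2$; see Verzelen *et al.* (2023). These methods fit a model on each side of the break.

Non-parametric departures from a baseline were studied by Mallik *et al.* (2013) and Hušková *et al.* (2026) for continuous regression functions. For irregular signals, the closest result is due to Kley *et al.* (2024). They obtain the rate $\mathcal O_{\mathbb P}(1)$ in a location model whose errors may be dependent and have more than two moments. Their perturbation must satisfy $\delta_k\ge d>0$ for every $k$, with $d$ comparable to its smallest block average. Changes of variance and oscillating perturbations are therefore excluded.

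The framework considered here comes from Bardet (2025), who obtained the rate $\mathcal O_{\mathbb P}(N^\gamma)$, for any $\gamma>0$, with Gaussian errors. Bardet and Maksaei (2026) minimize

$$\widehat{Cr}(t)=\Big(1+\frac{MN}{t\log^\beta t}\Big)\frac{R_t}{t-p},\tag{1.1}$$

where $R_t$ is the residual sum of squares of the first $t$ observations. Their Theorem 3.1 states that the error is less than $\log^{\beta'}N$ with probability tending to one, for every $\beta'>2\beta$. It assumes that the errors are sub-exponential, that $n=\lceil\tau N\rceil$, that $\sum_{i\le k}\delta_i^2$ grows at least linearly, and that no single term dominates this sum.

We keep their idea of working with $R_t$, but we do not minimize a criterion. Each candidate $t$ is compared with its successors, and the estimator is the first time at which a comparison raises an alarm that is not later withdrawn. This gives three results.

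1. The error is $\mathcal O_{\mathbb P}(1)$ for i.i.d. errors with a finite variance (Theorem 3.1). The condition $n=\lceil\tau N\rceil$ and the condition on the largest $\delta_i^2$ are both removed. Neither the error law nor the size of the change has to be known.
2. A non-asymptotic bound holds for stationary errors and any design (Theorem 3.2). It gives the rate $\mathcal O_{\mathbb P}(1)$ under the inequality on which the proof of Bardet and Maksaei relies, and also in the setting of Kley *et al.* (Corollary 1).
3. The minimax probability of an error larger than $K$ is determined up to constants (Theorem 3.3). For a perturbation of mean square $d^2$ and errors with four moments, the optimal error has order $(\sigma/d)^4$.

We also show that the minimizer of (1.1) does not have a bounded error, so that a different estimator is needed.

Section 2 sets out the model and the estimators. The results are stated in Section 3 and proved in Section 4.

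## 2 Framework and assumptions

The design $(Z_i)_{i\ge1}$ is a deterministic sequence in $\mathbb R^p$. The errors $(\varepsilon_i)_{i\in\mathbb Z}$ are strictly stationary and centered, with variance $\sigma^2\in(0,\infty)$. Our notation is as follows:

- $Z(t)$ is the matrix with rows $Z_1',\dots,Z_t'$, and $Y(t)$, $\varepsilon(t)$ are the vectors of the first $t$ responses and errors;
- $G_t=Z(t)'Z(t)$, and $H(t)$ is the orthogonal projection on the column space of $Z(t)$;
- $\widehat\theta_t$ is a least squares estimator computed from the first $t$ observations;
- $R_t=\|Y(t)-H(t)Y(t)\|^2$ and $\widehat\sigma_t^2=R_t/t$;
- $\Delta_k=\sum_{i=1}^k\delta_i^2$ is the energy of the perturbation;
- $x\wedge y=\min(x,y)$, $h(t)=t\wedge(N-t)$, and $\preceq$ is the usual order on symmetric matrices.

We fix an integer $\ell=\ell_N\in\{1,\dots,N\}$. Asymptotic statements assume $\ell_N\to\infty$, at any speed.

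**Assumption A:** *For some $\theta\in\mathbb R^p$, some $n\in\{\ell,\dots,N\}$ and some sequence of real random variables $(\delta_k)_{k\ge1}$ independent of the errors,*

$$Y_i=Z_i'\theta+\varepsilon_i\quad(1\le i\le n),\qquad Y_{n+k}=Z_{n+k}'\theta+\delta_k+\varepsilon_{n+k}\quad(1\le k\le N-n).$$

**Assumption B:** *There are $C>0$ and an almost surely finite random integer $k_0$ such that $\Delta_k\ge Ck$ for all $k\ge k_0$.*

**Assumption D** (doubling)**:** *There are $t_0$ and $\Lambda\ge1$ such that $G_{t_0}$ is invertible and $G_{2t}\preceq\Lambda G_t$ for all $t\ge t_0$.*

Assumption B is only the first half of the assumption of that name in Bardet and Maksaei (2026). As in their paper, $(\delta_k)$ does not depend on $N$ unless we say otherwise. Examples include:

- a change of trend such as $\delta_k=d\sin k$;
- an increase of variance, with $(\delta_k)$ i.i.d., centered and non-degenerate;
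- isolated bursts, arbitrarily far apart, provided that they are large enough.

Assumption D holds when $t^{-s}G_t$ has a positive definite limit for some $s>0$. It also holds for polynomial trends, and for almost every realization of stationary ergodic regressors with a finite, invertible second moment matrix.

The part of the energy that the regression cannot absorb is

$$\mathcal E_k=\big\|(I-H(n+k))D_k\big\|^2,\qquad D_k=(0,\dots,0,\delta_1,\dots,\delta_k)'\in\mathbb R^{n+k}.$$

Under Assumption D,

$$\mathcal E_k\ge\Delta_k/\Lambda\qquad\text{for }n\ge t_0\text{ and }k\le n.\tag{2.1}$$

Indeed, for $w\in\mathbb R^p$ put $y=(w'G_nw)^{1/2}$ and $z=(\sum_{i\le k}(\delta_i-Z_{n+i}'w)^2)^{1/2}$. Then $\sqrt{\Delta_k}\le z+\sqrt{\Lambda-1}\,y\le\sqrt{\Lambda(y^2+z^2)}$, and the minimum of $y^2+z^2$ over $w$ is $\mathcal E_k$.

Given events $A(t,k)$, called *alarms*, we define

$$\widehat n=\min\big\{t+k:\ t\ge\ell,\ 1\le k\le h(t),\ A(t,u)\text{ occurs for all }u\in\{k,\dots,h(t)\}\big\},\tag{2.2}$$

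with $\min\emptyset=N$. Two families of alarms will be used.

**The estimator $\widehat n_b$.** A *boundary* is a non-decreasing function $b:\mathbb N^*\to(0,\infty)$ such that $b(k)/k$ is non-increasing and $b(1)\le1$. The alarm is

$$A_b(t,k)=\big\{R_{t+k}-R_t>(k+b(k))\,\widehat\sigma_t^2\big\}.$$

**The estimator $\widehat n_*$.** The alarm $A_*(t,k)$ occurs if, for some integer $r\ge1$, both

$$R_{t+u}-R_t\ge\big((1+1/r)u-r\big)\widehat\sigma_t^2\qquad\text{for all }1\le u\le k,\tag{2.3}$$

and

$$\#\big\{j\ge0:\ 2^{j+1}\le k,\ \ R_{t+2^{j+1}}-R_{t+2^j}\ge(1+1/r)\,2^j\,\widehat\sigma_t^2\big\}\ge r^3.\tag{2.4}$$

**Remark 1.** *The alarm $A_b(t,k)$ can be written $\widehat\sigma^2_{t+k}>(1+\frac{b(k)}{t+k})\widehat\sigma_t^2$. It thus compares penalized variance estimates, as (1.1) does, but the penalty depends on the lag $k$. The increments of $R_t$ are the squared recursive residuals of Brown et al. (1975). Curved boundaries are classical in sequential analysis; see Robbins (1970), and Chu et al. (1996) for regression.*

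**Remark 2.** *With only a finite variance, a single huge error can produce (2.3) when $r$ is large. Condition (2.4) asks that a weak excess be confirmed on many disjoint blocks. The constants in our analysis of $\widehat n_*$ are very large, and we make no claim about its behavior in small samples.*

## 3 Convergence rate of the estimators

Our main result is the following.

**Theorem 3.1.** *Suppose that the errors are i.i.d. with a finite variance. Under Assumptions A, B and D,*

$$\lim_{K\to\infty}\ \limsup_{N\to\infty}\ \max_{\ell_N\le n\le N}\ \mathbb P\big(|\widehat n_*-n|>K\big)=0.$$

*In particular, if $n=\lceil\tau N\rceil$ with $0<\tau\le 1$ and $\ell_N=o(N)$, then $\widehat n_*/N-\tau=\mathcal O_{\mathbb P}(1/N)$.*

The laws of the errors and of $(\delta_k)$ are fixed in this statement, while the position of the change is free. The case $n=N$, where there is no change, is included.

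We now turn to dependent errors and arbitrary designs. Suppose that for some $f<\infty$ and all finite real sequences $(a_i)$,

$$\operatorname{Var}\Big(\sum_i a_i\varepsilon_i\Big)\le f\sigma^2\sum_i a_i^2.\tag{3.1}$$

This holds when the spectral density is bounded, and $f=1$ for i.i.d. errors. For a boundary $b$, set

$$\psi_b(K)=\sum_{\pm}\mathbb P\Big(\exists k\ge K:\ \Big|\sum_{i=1}^k(\varepsilon_{\pm i}^2-\sigma^2)\Big|>\frac{\sigma^2b(k)}{25}\Big)+pf\sum_{k\ge K}\frac1{b(k)^2},$$

$$\varphi_b(K)=\mathbb P\big(\mathcal E_k<3\sigma^2b(k)\text{ for some }K\le k\le h(n)\big).$$

**Theorem 3.2.** *There is a universal constant $c_0$ such that, under Assumption A and (3.1), for every design, every boundary $b$ and every integer $1\le K\le n$,*

$$\mathbb P\big(|\widehat n_b-n|>K\big)\le c_0\,\psi_b(K\wedge\ell)+\varphi_b(K).$$

**Corollary 1.** *Take $b(k)=k/\log(ek)$. Suppose that Assumption A and (3.1) hold and that, for some $a>0$,*

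$$\mathbb E\Big|\sum_{i=1}^k(\varepsilon_i^2-\sigma^2)\Big|=\mathcal O(k^{1-a}).\tag{3.2}$$

*The design, the perturbation and $n$ may all depend on $N$. If there are a constant $c>0$ and random integers $k_0=\mathcal O_{\mathbb P}(1)$ such that*

$$\mathcal E_k\ge ck\qquad\text{for }k_0\le k\le h(n),\tag{3.3}$$

*then $\widehat n_b-n=\mathcal O_{\mathbb P}(1)$.*

Conditions (3.1) and (3.2) hold for i.i.d. errors with a moment of some order $q>2$. They also hold for causal processes whose functional dependence coefficients in $\mathbb L^q$ are summable, by Theorem 1 of Wu (2007) applied to $(\varepsilon_i^2)$. This includes the errors of Kley *et al.* (2024). Their $\mathcal O_{\mathbb P}(1)$ rate is thus attained without a sign condition or a condition on block averages.

By (2.1), condition (3.3) follows from Assumptions B and D. With $c=C/2$, it is the inequality used by Bardet and Maksaei (2026) in the proof of their Lemma 4.2. Their theorem states no condition on the design other than full rank. The first part of the next proposition shows that some further condition is needed, in their theorem as in ours.

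**Proposition 3.1.** *Let $p=1$, $\delta_k\equiv1$, $n=\lceil\tau N\rceil$ with $0<\tau<1$, and let the errors be i.i.d. standard Gaussian.*

1. *There is a design with $Z_1=1$ for which no estimator $\widetilde n$ satisfies $\widetilde n/N\to\tau$ in probability for all $\theta\in\mathbb R$ and both $\tau\in\{1/3,2/3\}$.*
2. *If $Z_i\equiv1$, then for all $M,\alpha,\beta>0$ the minimizer $\widetilde n$ of (1.1) over $[\log^\alpha N]\le t\le N$ satisfies $|\widetilde n-n|\to\infty$ in probability.*

We next show that Theorem 3.2 is sharp. Fix a design satisfying Assumption D, and fix $q\in(2,4]$, $\kappa>1$ and $\gamma\in(0,1]$. For $\rho\in(0,1]$, let $\mathcal P_\rho$ be the class of models satisfying Assumption A with i.i.d. errors such that

$$\mathbb E|\varepsilon_1|^q\le\kappa\sigma^q\qquad\text{and}\qquad\Delta_k\ge\rho\sigma^2k^\gamma\ \text{ a.s. for all }k\ge1.$$

**Theorem 3.3.** *There are $c,c'>0$, depending only on $(p,\Lambda,q,\kappa,\gamma)$, such that for all $\rho\in(0,1]$, $t_0\le\ell\le N/4$ and all integers $1\le K\le\ell$,*

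$$c\min\Big\{1,\frac K{(\rho K^\gamma)^{q/2}}\Big\}\le\inf_{\widetilde n}\ \sup_{\mathcal P_\rho}\ \mathbb P\big(|\widetilde n-n|>K\big)\le c'\min\Big\{1,\frac K{(\rho K^\gamma)^{q/2}}\Big\}.$$

*The upper bound is attained by $\widehat n_b$ with $b(k)=\rho k^\gamma/(3\Lambda)$. If the moment condition is replaced by the requirement that the errors be standard Gaussian, the minimax probability is at least*

$$\frac14\exp\Big(-\frac{\rho^2}2\sum_{k=1}^{3K}k^{2\gamma-2}\Big).\tag{3.4}$$

Hence a uniformly bounded error is possible on $\mathcal P_\rho$ exactly when $\gamma>2/q$. The perturbation may therefore fade out. The minimax error then has order $\rho^{-q/(\gamma q-2)}$, as long as this is small compared with $\ell$. By (3.4), Gaussian errors give the same order as $q=4$.

For $\gamma=1$ and $\rho=d^2/\sigma^2$, the order is $(\sigma/d)^{2q/(q-2)}$. It equals $(\sigma/d)^4$ for $q=4$, against $(\sigma/d)^2$ for a shift in the mean. The boundary in Theorem 3.3 depends on $\rho$, $\gamma$ and $\Lambda$, whereas the estimators of Theorem 3.1 and Corollary 1 use no such information.

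Finally, a bounded error allows $\theta$ to be estimated from all the observations up to $\widehat n_*$. The logarithmic safety margin of Bardet and Maksaei (2026, Corollary 1) is no longer needed.

**Corollary 2.** *Under the assumptions of Theorem 3.1, suppose that $\max_{i\le t}H(t)_{ii}\to0$ as $t\to\infty$. Then, for any sequence $n=n_N\in\{\ell_N,\dots,N\}$,*

$$G_n^{1/2}(\widehat\theta_{\widehat n_*}-\theta)\xrightarrow{\mathcal L}\mathcal N_p(0,\sigma^2I)\qquad\text{and}\qquad\frac{(\widehat\theta_{\widehat n_*}-\theta)'G_{\widehat n_*}(\widehat\theta_{\widehat n_*}-\theta)}{\widehat\sigma^2_{\widehat n_*}}\xrightarrow{\mathcal L}\chi^2(p).$$

## 4 Proofs

Both estimators are scale invariant, so we take $\sigma=1$ in all upper bounds. Write $X_i=\varepsilon_i^2$ and, for $t\ge1$,

$$Q_t=\|H(t)\varepsilon(t)\|^2,\qquad R_t^0=\sum_{i=1}^tX_i-Q_t=\min_{w\in\mathbb R^p}\sum_{i=1}^t(\varepsilon_i-Z_i'w)^2.$$

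For $t\le0$ put $Q_t=0$ and $R^0_t=-\sum_{t<i\le0}X_i$. The sequences $(R_t)$ and $(R_t^0)$ are non-decreasing, and they agree for $1\le t\le n$. Under (3.1) we have $\mathbb EQ_t\le pf$.

**Lemma 4.1.** *Let $\widehat n$ be given by (2.2), let $1\le K\le n$, and put $k(t)=t\wedge(n-t)$.*

1. *If none of the alarms $A(t,k(t))$, $\ell\le t\le n-K$, occurs, then $\widehat n>n-K$.*
2. *If $A(n,k)$ occurs for all $K\le k\le h(n)$, then $\widehat n\le n+K$.*

*Proof of Lemma 4.1.* If $\widehat n\le n-K$, some pair $(t,k)$ in (2.2) has $t+k\le n-K$. Then $k\le k(t)\le h(t)$, so $A(t,k(t))$ occurs. This proves the first claim. The second is trivial if $N<n+K$. Otherwise $K\le h(n)$, and the pair $(n,K)$ is admissible in (2.2). $\square$

**Lemma 4.2.** *Assume (3.1). Let $b$ be a boundary and let $a\ge0$, $K\ge1$ be integers. Outside an event of probability at most $7500\,\psi_b(K)$,*

$$\big|R^0_t-R_a^0-(t-a)\big|\le b(|t-a|)/5\qquad\text{whenever }|t-a|\ge K.$$

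*Proof of Lemma 4.2.* Define a grid by $g_0=K$ and $g_{j+1}=g_j+\lfloor b(g_j)/25\rfloor+1$. Then $g_{j+1}\le2g_j$, so $b(g_{j+1})\le2b(g_j)$. Since $g_{j+1}-g_j>b(g_j)/25$, it follows that

$$\sum_{j\ge0}\frac1{b(g_j)}\le100\sum_{k\ge K}\frac1{b(k)^2}.\tag{4.1}$$

By stationarity, Markov's inequality and (4.1), the following hold outside an event of probability at most $7500\,\psi_b(K)$:

- $Q_a\le b(K)/25$, and $Q_{a\pm g_j}\le b(g_j)/25$ for all $j$;
- for all $k\ge K$, both $\sum_{a<i\le a+k}X_i$ and $\sum_{a-k<i\le a}X_i$ are within $b(k)/25$ of $k$.

Let $F(k)$ denote either $R^0_{a+k}-R^0_a$ or $R^0_a-R^0_{a-k}$. Then $F$ is non-decreasing and $|F(g_j)-g_j|\le2b(g_j)/25$. If $g_j<k<g_{j+1}$, both grid points are within $b(k)/25$ of $k$. Therefore

$$k-\tfrac3{25}b(k)\le F(g_j)\le F(k)\le F(g_{j+1})\le k+\tfrac5{25}b(k).\qquad\square$$

**Lemma 4.3.** *Assume A and (3.1). There is a universal constant $c$ such that, outside an event of probability at most $c\,\psi_b(K)+\varphi_b(K)$,*

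$$R_{n+k}-R_n\ge k+\tfrac32b(k)\qquad\text{for all }K\le k\le h(n).$$

*Proof of Lemma 4.3.* Let $g\le h(n)$ be a point of the previous grid. We have

$$R_{n+g}=R^0_{n+g}+\mathcal E_g+2L_g,\qquad L_g=\varepsilon(n+g)'(I-H(n+g))D_g.$$

Given $(\delta_k)$, the variable $L_g$ is centered with variance at most $f\mathcal E_g$. Chebyshev's inequality yields

$$\mathbb P\big(\mathcal E_g\ge3b(g),\ 2L_g<-\mathcal E_g/4\big)\le\frac{64f}{3b(g)}.$$

Sum over the grid using (4.1), and apply Lemma 4.2 with $a=n$. Outside an event of the stated probability, every grid point $g\le h(n)$ satisfies

$$R_{n+g}-R_n\ge g-\tfrac15b(g)+\tfrac94b(g).$$

For $K\le k\le h(n)$, let $g$ be the largest grid point not exceeding $k$. Then $k\le g+b(g)/25$ and $b(k)\le\frac{26}{25}b(g)$. By monotonicity, $R_{n+k}-R_n\ge k+2b(g)\ge k+\frac32b(k)$. $\square$

The next lemma is a weighted form of Wald's identity. Its bound does not depend on the distribution, which is what allows us to work with a finite variance only.

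**Lemma 4.4.** *Let $(U_i)_{i\ge1}$ be i.i.d. and non-negative, with mean $\mu\le1$. Let $0<\eta\le1$, $V\ge0$ and $\nu\in\mathbb R$. Let $J$ be the number of $j\ge0$ such that $\sum_{2^j<i\le2^{j+1}}U_i\ge(\mu+2\eta)2^j$, and put*

$$P_k=\mathbb P\Big(J\ge\nu\ \text{ and }\ \sum_{i=1}^uU_i\ge(\mu+2\eta)u-V\text{ for all }u\le k\Big).$$

*Then $(P_k)$ is non-increasing and*

$$\sum_{k\ge1}P_k\le\frac{V+3}\eta\,e^{3/\eta}\,(1+\eta)^{-\nu}.$$

*Proof of Lemma 4.4.* Monotonicity is clear. Summing two geometric series gives, for $x\ge0$ and $z>0$,

$$\sum_{j\in\mathbb Z}\frac{(x\wedge z2^j)^2}{z2^j}\le4x.\tag{4.2}$$

Truncate the variables of block $j$ at $2^j$ and use Chebyshev's inequality. By (4.2),

$$\mathbb EJ\le\sum_{j\ge0}\Big(2^j\,\mathbb P(U_1>2^j)+\frac{\mathbb E(U_1\wedge2^j)^2}{4\eta^22^j}\Big)\le2+\eta^{-2}\le3\eta^{-2}.$$

The blocks are independent, so $\Phi=(1+\eta)^J$ satisfies $\mathbb E\Phi\le e^{\eta\mathbb EJ}\le e^{3/\eta}$.

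Let $T$ be the first $u\ge1$ with $\sum_{i\le u}U_i<(\mu+2\eta)u-V$, and put $T_L=T\wedge L$ for an integer $L\ge1$. Considering time $T_L-1$, we get

$$\sum_{i\le T_L}U_i\ge(\mu+2\eta)T_L-V-3.\tag{4.3}$$

Let $\Phi_i$ be the value of $\Phi$ when $U_i$ is replaced by $0$. This changes at most one block, so $\Phi_i\le\Phi\le(1+\eta)\Phi_i$. Moreover, $U_i$ is independent of $\Phi_i\mathbf 1_{T_L\ge i}$. Hence

$$\mathbb E[\Phi\,U_i\mathbf 1_{T_L\ge i}]\le(1+\eta)\mu\,\mathbb E[\Phi_i\mathbf 1_{T_L\ge i}]\le(\mu+\eta)\,\mathbb E[\Phi\mathbf 1_{T_L\ge i}].$$

Summing over $i$ and using (4.3) gives $\eta\,\mathbb E[\Phi T_L]\le(V+3)\mathbb E\Phi$. Let $L\to\infty$. The result follows from $\sum_kP_k\le\mathbb E[T\mathbf 1_{J\ge\nu}]\le(1+\eta)^{-\nu}\,\mathbb E[\Phi T]$. $\square$

In the next two lemmas the errors are i.i.d., Assumption D holds and $\ell\ge t_0$. Put $\mu(x)=\mathbb E[X_1\wedge x]$, $\eta_r=1/(20r)$ and $S_t=\sum_{i=1}^tZ_i\varepsilon_i$. For $i>t_0$ let

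$$v_i=Z_i'G_{i-1}^{-1}S_{i-1},\qquad\lambda_i=Z_i'G_{i-1}^{-1}Z_i.$$

For $m\ge t_0$, the Cauchy–Schwarz inequality and Assumption D give

$$v_i^2\le\lambda_iQ_{i-1},\qquad\sum_{m<i\le2m}\lambda_i\le\operatorname{tr}(G_m^{-1}G_{2m})\le p\Lambda.\tag{4.4}$$

Evaluating the sum of squares at $\widehat\theta_{i-1}$ shows that, for $t_0<i\le n$ and $0<\eta\le1$,

$$R_i-R_{i-1}\le(\varepsilon_i-v_i)^2\le(1+\eta)X_i+2v_i^2/\eta.\tag{4.5}$$

Let $\Omega_\ell$ be the event that, for all $t\ge\ell$,

$$Q_t\le\log^2t,\qquad\frac12\le\frac{R_t^0}t\le2,\qquad\frac{R_t^0}t\ge\mu(t/r^4)-2\eta_r\ \text{ for all integers }r\ge1\text{ with }r^3\le\log_2t.$$

**Lemma 4.5.** *For $m\ge t_0$ and $x>0$, we have $\mathbb P(\max_{m\le t\le2m}Q_t>x)\le p\Lambda/x$. Moreover, $\mathbb P(\Omega_\ell)\to1$ as $\ell\to\infty$.*

*Proof of Lemma 4.5.* For $t\ge m$ we have $Q_t\le S_t'G_m^{-1}S_t$. The right-hand side is a submartingale whose expectation at time $2m$ is at most $p\Lambda$. Doob's inequality gives the first claim.

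Taking $m=2^j$ and using the Borel–Cantelli lemma, almost surely $Q_t\le\log^2t$ for all large $t$. The strong law of large numbers then gives $R_t^0/t\to1$.

Now let $m=2^j$, $r\ge1$ and $x=2m/r^4$. By Kolmogorov's inequality,

$$\mathbb P\Big(\max_{t\le2m}\Big|\sum_{i=1}^t\big(X_i\wedge x-\mu(x)\big)\Big|>\eta_rm\Big)\le\frac{1600}{r^2}\,\frac{\mathbb E(X_1\wedge x)^2}x.$$

By (4.2), these bounds are summable over all pairs $(j,r)$. So almost surely only finitely many of these events occur. For all large $t$ and all $r$, we then have $t^{-1}\sum_{i\le t}X_i\ge\mu(t/r^4)-\eta_r$. It remains to note that $t^{-1}\log^2t\le\eta_r$ when $t$ is large and $r^3\le\log_2t$. $\square$

For $y\ge1$, let $\Gamma(t,k,y)$ be the event

$$\sum_{t<i\le t+u}v_i^2\le y+\frac u{\log k}\qquad\text{for all }u\le k.$$

**Lemma 4.6.** *There are universal constants $k_1,c_1$, and numbers $\pi(k,y)$ depending only on $k$, $y$ and the error law, such that*

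$$\sum_{k\ge1}\pi(k,y)\le c_1y^2,\qquad\pi(k,y)\le c_1y^2/k,$$

*and such that, for $t\ge\ell$ and $k_1\le k\le t\wedge(n-t)$,*

$$\mathbb P\big(A_*(t,k)\cap\Omega_\ell\cap\Gamma(t,k,y)\big)\le\pi(k,y).$$

*Proof of Lemma 4.6.* Suppose that the three events occur. Let $r$ satisfy (2.3) and (2.4), and write $\eta=\eta_r$. Condition (2.4) forces $r^3\le\log_2k$. We can therefore choose $k_1$ so that $k\ge k_1$ implies $1/\log k\le\eta^2/4$ and $k\ge2r^4$.

*Choice of a truncation level.* The function $\mu$ is continuous and non-decreasing, with $\mu(0)=0$ and $\mu(\infty)=1$. Fix $x_{r,1}<\dots<x_{r,20r}=\infty$ with $\mu(x_{r,l})=l\eta$. Let $x$ be the smallest of these numbers that is at least $t/r^4$, and put $\bar\mu=\mu(x)$. Then $\bar\mu\le\mu(t/r^4)+\eta$. On $\Omega_\ell$ this gives

$$(1+1/r)\widehat\sigma_t^2\ge\widehat\sigma_t^2+10\eta\ge\bar\mu+7\eta.$$

*From residuals to errors.* On $\Gamma(t,k,y)$ we have $\frac2\eta\sum_{t<i\le t+u}v_i^2\le40ry+\eta u/2$ for $u\le k$. Also $(1+\eta)(\bar\mu+2\eta)\le\bar\mu+5\eta$. Hence (2.3) and (4.5) imply

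$$\sum_{i=1}^uX_{t+i}\ge(\bar\mu+2\eta)u-42ry\qquad\text{for all }u\le k.\tag{4.6}$$

Likewise, every $j$ counted in (2.4) satisfies

$$(1+\eta)\sum_{2^j<i\le2^{j+1}}X_{t+i}\ge(\bar\mu+6\eta)2^j-40ry.$$

If in addition $2^j\ge800r^2y$, it follows that

$$\sum_{2^j<i\le2^{j+1}}X_{t+i}\ge(\bar\mu+2\eta)2^j.\tag{4.7}$$

*Truncation.* Put $k'=\lfloor k/(2r^4)\rfloor$ and $U_i=X_{t+i}\wedge x$. Then $k'\ge k/(4r^4)$ and $x\ge2k'\ge(\bar\mu+2\eta)k'$. Inequality (4.6) for $u\le k'$, and inequality (4.7) for $2^{j+1}\le k'$, remain true with $U_i$ in place of $X_{t+i}$. Indeed, if any term is truncated, that term alone reaches the right-hand side.

The restriction $2^j\ge800r^2y$ removes at most $\log_2(1600r^2y)$ blocks. The restriction $2^{j+1}\le k'$ removes at most $\log_2(8r^4)$ blocks. So the event of Lemma 4.4 occurs at time $k'$ for $(U_i)$, with

$$V=42ry,\qquad\nu=r^3-\log_2(12800\,r^6y).$$

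*Summation.* Write $P^{r,l,y}_{k'}$ for the probability of this event when $x=x_{r,l}$. It does not depend on $t$. Since $(1+\eta)^{-\nu}\le12800\,r^6y\,e^{-r^2/40}$, Lemma 4.4 gives, for a universal $c$,

$$\sup_{k'\ge1}k'P^{r,l,y}_{k'}\le\sum_{k'\ge1}P^{r,l,y}_{k'}\le c\,y^2r^8e^{60r-r^2/40}.$$

By a union bound we may take

$$\pi(k,y)=\sum_{r:\,2r^4\le k}\ \sum_{l=1}^{20r}P^{r,l,y}_{\lfloor k/(2r^4)\rfloor}.$$

Each $k'$ corresponds to $2r^4$ values of $k$, and $k\le4r^4k'$. Both bounds on $\pi$ therefore follow from $\sum_rr^{13}e^{60r-r^2/40}<\infty$. $\square$

*Proof of Theorem 3.1.* We verify the two conditions of Lemma 4.1. Throughout, $N$ is large, and hence so is $\ell$.

**No alarm before the change.** First let $\ell\le t\le n/2$, so that $k(t)=t$. On $\Omega_\ell$, (4.4) gives

$$v_i^2\le\lambda_i\log^2i\quad(i>\ell),\qquad\sum_{t<i\le2t}v_i^2\le p\Lambda\log^2(2t)\le\log^3t.\tag{4.8}$$

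Thus $\Gamma(t,t,\log^3t)$ holds. Call $t$ *exceptional* if $\sum_{t<i\le t+\log^4t}\lambda_i\log^2i>1$. This is a deterministic property. Summing these sums over $t\in[m,2m)$ and using (4.4) shows that this interval contains $\mathcal O(\log^6m)$ exceptional points.

If $t$ is not exceptional, then $\Gamma(t,t,1)$ holds on $\Omega_\ell$. For $u\le\log^4t$ this follows from the first bound in (4.8), and for larger $u$ from the second.

Next let $t\ge\ell$ with $n/2<t\le n-K$, so that $k(t)=n-t$. Fix $y\ge1$. By (4.4) and Lemma 4.5 with $m=\lceil n/2\rceil$, all the events $\Gamma(t,n-t,y)$ hold outside an event of probability at most $(p\Lambda)^2/y$.

For $K\ge k_1$, Lemmas 4.1 and 4.6 now give

$$\mathbb P(\widehat n_*\le n-K)\le\mathbb P(\Omega_\ell^c)+\sum_{t\ge\ell}\pi(t,1)+\sum_{\substack{t\ge\ell\\t\text{ exceptional}}}\frac{c_1\log^6t}t+\frac{(p\Lambda)^2}y+\sum_{k\ge K}\pi(k,y).$$

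The right-hand side does not depend on $n$, and its three sums are tails of convergent series. It tends to $0$ when $N\to\infty$, then $K\to\infty$, then $y\to\infty$.

**A lasting alarm at the change.** Fix $\xi>0$, and take $b(k)=b_0k$ with $b_0=\min\{1,C/(3\Lambda)\}$. The strong law gives $\psi_b(K)\to0$, and (2.1) gives $\varphi_b(K)\le\mathbb P(k_0>K)$. By Lemma 4.3 there is $K_1$, independent of $n$ and $N$, such that with probability at least $1-\xi$,

$$R_{n+u}-R_n\ge(1+\tfrac32b_0)u\qquad\text{for }K_1\le u\le h(n).$$

For large $N$ and all $n\ge\ell_N$, we also have $\frac12\le\widehat\sigma_n^2\le(1+\frac32b_0)/(1+b_0)$ with probability at least $1-\xi$.

Fix an integer $r\ge\max(2K_1,2/b_0)$ and put $W(u)=(R_{n+u}-R_n)/\widehat\sigma_n^2$. On the two events above,

$$W(u)\ge(1+2/r)u\qquad\text{for }K_1\le u\le h(n).$$

For $u<K_1$ the right-hand side of (2.3) is negative. So (2.3) holds at $t=n$ for every $k\le h(n)$.

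To obtain (2.4), evaluate the sum of squares at $\theta$. On the same events,

$$W(u)\le\overline W(u):=2Q_n+2\sum_{i=1}^u(\varepsilon_{n+i}+\delta_i)^2.$$

For fixed $u$, the variable $\overline W(u)$ is bounded in probability, uniformly in $n$. We can thus choose recursively integers $j_0<j_1<\dots<j_{r^3}$, independent of $n$ and $N$, with $2^{j_0}\ge K_1$ and

$$\mathbb P\big(\overline W(2^{j_{s-1}})>2^{j_s}/r\big)\le\xi/r^3\qquad(1\le s\le r^3).$$

Put $K=2^{j_{r^3}}$. Suppose that none of these $r^3$ events occurs and that $K\le h(n)$. Then, for each $s$,

$$W(2^{j_s})-W(2^{j_{s-1}})\ge(1+1/r)2^{j_s}>(1+1/r)\sum_{j_{s-1}\le j<j_s}2^j.$$

Each range $j_{s-1}\le j<j_s$ therefore contains an index counted in (2.4), for every $k\ge K$. Hence $A_*(n,k)$ occurs for all $K\le k\le h(n)$. This is vacuously true if $K>h(n)$. Lemma 4.1 gives $\mathbb P(\widehat n_*>n+K)\le3\xi$ for all large $N$ and all $n$. $\square$

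*Proof of Theorem 3.2.* Apply Lemma 4.2 with the pairs $(0,\ell)$ and $(n,K)$, and apply Lemma 4.3. The excluded events have total probability at most $c_0\psi_b(K\wedge\ell)+\varphi_b(K)$. We work outside them.

For $\ell\le t\le n$ and $k\le t$, we have $|\widehat\sigma_t^2-1|\le b(t)/(5t)\le b(k)/(5k)$. Since $b(k)\le k$,

$$k+\tfrac35b(k)\le(k+b(k))\,\widehat\sigma_t^2\le k+\tfrac75b(k).\tag{4.9}$$

Let $\ell\le t\le n-K$. If $2t\le n$, then

$$R_{2t}-R_t\le t+\tfrac15\big(b(2t)+b(t)\big)\le t+\tfrac35b(t).$$

If $2t>n$, then $R_n-R_t\le(n-t)+\frac15b(n-t)$. In both cases (4.9) rules out $A_b(t,k(t))$.

On the other hand, Lemma 4.3 and (4.9) show that $A_b(n,k)$ occurs for all $K\le k\le h(n)$. Lemma 4.1 completes the proof. $\square$

*Proof of Corollary 1.* Since $b(k)=o(k)$, we have $\varphi_b(K)\le\mathbb P(k_0>K)$ for large $K$. It remains to show that $\psi_b(K)\to0$.

Put $m_j=\lceil\exp(j^{1/3})\rceil$. By (3.2), Markov's inequality and the Borel–Cantelli lemma, almost surely

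$$\Big|\sum_{i=1}^{m_j}(X_{\pm i}-1)\Big|\le\frac{m_j}{\log^2m_j}\qquad\text{for all large }j.$$

The $X_i$ are non-negative and $m_{j+1}-m_j=\mathcal O(m_j/\log^2m_j)$. Hence $\sum_{i=1}^k(X_{\pm i}-1)=o(b(k))$ almost surely. As $\sum_kb(k)^{-2}<\infty$, the claim follows. $\square$

*Proof of Proposition 3.1.* **Part 1.** Put $N_j=9^j$ for $j\ge1$. Let $Z_1=1$, let $Z_i=z_j:=(jG_{N_j/3})^{1/2}$ for $N_j/3<i\le2N_j/3$, and let $Z_i=0$ otherwise.

For $N=N_j$, compare the parameters $(\theta,\tau=1/3)$ and $(\theta+1/z_j,\tau=2/3)$. The two mean vectors agree after time $N_j/3$. Their squared distance is $G_{N_j/3}/z_j^2=1/j$.

Now draw $\theta$ from $\mathcal N(0,1)$. The resulting laws of the data for $\tau=1/3$ and $\tau=2/3$ are at total variation distance at most $j^{-1/2}+1/z_j$, which tends to $0$. If $\widetilde n$ were consistent for every $\theta$, dominated convergence would give the event $\{\widetilde n<N/2\}$ limiting probabilities $1$ and $0$ under these two laws. This is a contradiction.

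**Part 2.** Here $R_t-R_{t-1}=(1-1/t)(Y_t-\widehat\theta_{t-1})^2$. Near $t=n$, the logarithm of the penalty in (1.1) has increments $\mathcal O(N^{-1}\log^{-\beta}N)$. So for each fixed $k\in\mathbb Z$,

$$n\log\frac{\widehat{Cr}(n+k)}{\widehat{Cr}(n+k-1)}=(Y_{n+k}-\theta)^2-1+o_{\mathbb P}(1).$$

The finite-dimensional laws of $k\mapsto n\log(\widehat{Cr}(n+k)/\widehat{Cr}(n))$ thus converge to those of a process $(B_k)$, where $(B_{-k})_{k\ge0}$ is a centered non-degenerate random walk. For all $K$ and $L$,

$$\limsup_{N\to\infty}\mathbb P(|\widetilde n-n|\le K)\le\mathbb P\Big(\min_{|k|\le K}B_k\le\min_{0\le k\le L}B_{-k}\Big).$$

The right-hand side tends to $0$ as $L\to\infty$, because $\inf_{k\ge0}B_{-k}=-\infty$ almost surely. $\square$

*Proof of Theorem 3.3.* **Upper bound.** Put $s=q/2$ and $b(k)=\rho k^\gamma/(3\Lambda)$. If $\gamma s\le1$ or $b(K)<1$, the minimum in the theorem is bounded below by a constant and there is nothing to prove. Assume the contrary. By (2.1), $\varphi_b(K)=0$.

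The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum\xi_i|^s\le2\sum\mathbb E|\xi_i|^s$ for independent centered variables and $1\le s\le2$. We have $\mathbb E|X_1-1|^s\le2\kappa$. Together with Doob's inequality, this gives

$$\mathbb P\Big(\max_{k\le2m}\Big|\sum_{i=1}^k(X_i-1)\Big|>\frac{b(m)}{25}\Big)\le4\cdot25^s\,\kappa\,m\,b(m)^{-s}.$$

Sum over $m=2^jK$, and use $b(k)^{-2}\le b(k)^{-s}$ for $k\ge K$. This bounds $\psi_b(K)$ by a constant multiple of $K(\rho K^\gamma)^{-s}$. Theorem 3.2 gives the result.

**Lower bound.** Take $\theta=0$, $n_0=\ell+3K$ and $z=(2\rho(3K)^\gamma)^{1/2}$. Choose $c_2\in(0,1/2]$ with $(1+c_2^{1/q})^q\le\kappa$, and put $\omega=c_2\min(1/K,z^{-q})$.

Let $\varepsilon_i=e_i+\zeta_i$, with all these variables independent. The $e_i$ are uniform signs. Each $\zeta_i$ equals $z$ or $-z$ with probability $\omega/2$ each, and equals $0$ otherwise. Then $1\le\sigma^2\le2$, and Minkowski's inequality gives $\mathbb E|\varepsilon_1|^q\le\kappa\sigma^q$. Consider the following models.

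- Under $\mathbb P_0$, we have $n=n_0$ and $\delta_k\equiv\sqrt{2\rho}$.
- Under $\mathbb P_i$, for $\ell<i\le\ell+K$, we have $n=i-1$. The perturbation equals $\pm z$ at time $i$, with an independent uniform sign. It vanishes at times $i+1,\dots,n_0$ and equals $\sqrt{2\rho}$ afterwards.

Under $\mathbb P_i$ we have $\Delta_k\ge2\rho\big((3K)^\gamma+(k-3K)_+\big)\ge2\rho k^\gamma$. So all these models belong to $\mathcal P_\rho$. Moreover, the data have the same law under $\mathbb P_0(\cdot\mid\zeta_i\ne0)$ as under $\mathbb P_i(\cdot\mid\zeta_i=0)$.

Let $\mathcal R$ be the maximal error probability of an estimator $\widetilde n$, and put $F=\{\widetilde n<\ell+2K\}$. Then $\mathbb P_0(F)\le\mathcal R$ and $\mathbb P_i(F^c)\le\mathcal R$. If $\mathcal R\le1/4$, we deduce that

$$\mathbb P_0(F\mid\zeta_i\ne0)\ge1-\frac{\mathcal R}{1-\omega}\ge\frac12.$$

Since $K\omega\le1/2$, Bonferroni's inequality gives

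$$\mathcal R\ge\mathbb P_0(F)\ge\frac{K\omega}2-\frac{(K\omega)^2}2\ge\frac{K\omega}4.$$

The same bound is obvious if $\mathcal R>1/4$. This is the required lower bound.

**Gaussian errors.** We use the classical $\chi^2$ method with random signs; see Tsybakov (2009, Chapter 2). Under $\mathbb P_0$, take $n=n_0$ and $\delta_k\equiv\sqrt\rho$. Under $\mathbb P_1$, take $n=\ell$, $\delta_k=\pm(\rho k^{\gamma-1})^{1/2}$ with independent uniform signs for $k\le3K$, and $\delta_k=\sqrt\rho$ afterwards. Both models satisfy $\Delta_k\ge\rho k^\gamma$.

The likelihood ratio of $\frac12\mathcal N(u,1)+\frac12\mathcal N(-u,1)$ with respect to $\mathcal N(0,1)$ has second moment $\cosh(u^2)\le e^{u^4/2}$. With $F$ as above, the Cauchy–Schwarz inequality gives

$$(1-\mathcal R)^2\le\mathbb P_1(F)^2\le\mathcal R\exp\Big(\frac{\rho^2}2\sum_{k=1}^{3K}k^{2\gamma-2}\Big).$$

Either $\mathcal R>1/2$ or the left-hand side is at least $1/4$. In both cases (3.4) follows. $\square$

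*Proof of Corollary 2.* By Theorem 3.1, it suffices to treat, for each fixed $K$, all $t\le N$ with $|t-n|\le K$. Put $u_i=G_n^{-1/2}Z_i$ and $\varpi_n=\max_iH(n+K)_{ii}$, so that $\varpi_n\to0$.

We have $G_{n+K}-G_n\preceq K\varpi_nG_{n+K}$. Hence, for large $n$,

$$\max_{i\le n+K}\|u_i\|^2\le\frac{\varpi_n}{1-K\varpi_n}\longrightarrow0.$$

It follows that $G_n^{-1/2}G_tG_n^{-1/2}\to I$. Uniformly over these $t$,

$$G_n^{1/2}(\widehat\theta_t-\theta)=\big(G_n^{-1/2}G_tG_n^{-1/2}\big)^{-1}\sum_{i=1}^tu_i(Y_i-Z_i'\theta)=\sum_{i=1}^nu_i\varepsilon_i+o_{\mathbb P}(1).$$

Since $\sum_{i\le n}u_iu_i'=I$, the Lindeberg–Feller theorem gives the first limit. Finally, $R_t-R_n=\mathcal O_{\mathbb P}(1)$, so $\widehat\sigma_t^2\to\sigma^2$ in probability. The second limit follows from Slutsky's lemma. $\square$
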